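\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{\textsf{\textbf{The Price of Locality-Sensitive Sampling\\ in Logarithmic Dimension}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-sensitive sampling retrieves each of $n$ items with a prescribed probability that depends on its similarity to a user. It was introduced to optimize offer sets in sub-linear time. We ask how its cost depends on the shape of that probability and on the dimension $d$ of the embedding. We work in the regime $d=\Theta(\log n)$, where the dimension affects the exponents.

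We answer the question exactly for samplers whose buckets are chosen independently of the catalog. For a smooth target, the storage per item and the overhead per query can be traded freely, and the least possible value of their product is given by an explicit formula, up to factors $n^{o(1)}$. The formula comes from a nonlinear differential inequality, $w''\ge -w^{-3}$, which the normalized collision profile of every sampler must obey. Conversely, efficient samplers attain everything the inequality allows. The main step is a sharp bound on how tightly the inner products between two sets can concentrate near any value, including values taken by an exponentially small fraction of pairs.
\end{abstract}

\section{Introduction}

A recommender that cannot scan its catalog must first retrieve candidates. \citet{FLS} showed that it suffices to retrieve each item $v$ with probability comparable to the reward of offering $v$ alone to the user $u$. When that reward decays with the distance from $u$ to $v$, they carry out this \emph{locality-sensitive sampling} with a collection of near neighbor structures. If the probabilities sum to at most $n^\beta$, even after distances are contracted by a factor $c>1$, their hashing-based sampler runs in time about $n^{\beta+\delta(1-\beta)}$. Here $\delta$ is the hashing exponent for $c$.

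The sample itself has size $n^\beta$, so it is natural to ask how much of the remaining factor is necessary. The answer should depend on the choice model, which fixes the shape of the decay. It should also depend on the dimension. The experiments of \citet{FLS} have $d=50$ and $n\approx 174{,}000$, so $d\approx4\log n$. In this regime the dimension-free lower bounds for hashing no longer apply.

\subsection{Our Contributions}

Let users and items be unit vectors in dimension $d\sim\kappa\log n$. Write $\rho=\ip uv$, and let the target probability be $n^{-\varphi(\rho)}$. We study \emph{oblivious} samplers, whose buckets do not depend on the catalog. Suppose that an item is stored in $n^a$ buckets and that a query opens $n^q$ buckets.

\begin{enumerate}
\item \textbf{\textsf{An Exact Price:}} For smooth $\varphi$, a sampler can meet the target while reading only $n^{o(1)}$ times the intended sample size if and only if
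\begin{equation}\label{eq:price}
a+q\ \ge\ \Pi_\kappa(\varphi):=\sup_{|\rho|<1}\left[\frac\kappa2\log\Big(1+\frac{D^2\varphi}{\kappa}-\frac{(D\varphi)^2}{\kappa^2}\Big)-2\varphi\right]_+,
\end{equation}
where $D=(1-\rho^2)\frac{d}{d\rho}$ and the logarithm of a non-positive number is $-\infty$ (Theorem~\ref{thm:price}). This is a special case of a geometric criterion that covers all continuous targets and all continuous limits on oversampling (Theorem~\ref{thm:main}).

\item \textbf{\textsf{An Inequality for Pairs of Sets:}} The lower bound rests on Proposition~\ref{prop:rect}, a sharp second-order bound on the number of pairs from two sets that have a given inner product. It assumes nothing about inner products far from the one of interest, although these may account for almost all pairs.

\item \textbf{\textsf{Consequences for Offer Sets:}} With space exponent $1+a$, the guarantee of \citet{FLS} is attained with time exponent $\max\{\beta,\Pi_\kappa(\varphi)-a\}$, and no contraction factor is needed. We evaluate the price for logit and probit choice.
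\end{enumerate}

Our lower bounds do not cover data-dependent indexes, and we have not optimized the $n^{o(1)}$ factors. Section~2 sets up the model and Section~3 gives the geometric picture. Section~4 proves the theorems, with two lemmas deferred to the appendices. Section~5 treats specific choice models.

\subsection{Related Work}

\paragraph{Sub-Linear Personalization:} The sampling problem is due to \citet{FLS}. \citet{ALNV} extend sub-linear retrieval and ranking to attention models. Both use near neighbor search as a subroutine.

\paragraph{Hashing and Filtering:} Spherical filters with a product structure come from \citet{BDGL}. Their time--space trade-offs were developed by \citet{Laa}, \citet{Chr17} and \citet{ALRW}. \citet{ACPS} initiated the study of general collision probability functions, and obtained peaked ones by combining two random directions; see also \citet{CS}. Our construction combines these ideas. The main new point is that no other oblivious construction does better.

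The lower bounds of \citet{OWZ}, \citet{ALRW} and \citet{ACPS} are for high dimension and compare two correlations. \citet{Chr19} lists a two-sided lower bound as an open problem. In logarithmic dimension, \citet{KL} show that spherical caps are optimal for separating a near pair from uniformly random pairs. Theorem~\ref{thm:main} gives matching bounds for constraints imposed at all correlations at once, for every $\kappa$.

\paragraph{Inequalities for Product Sets:} That large product sets realize many inner products is the theme of \citet{FR} and \citet{CR}. We need the sharp constant at atypical inner products. We condition on the past of one vector and the future of the other, as in information complexity \citep{BBCR}. Opposite time directions also drive the proof of the symmetrized Talagrand inequality by \citet{CFM}; see \citet{NT} for the related form of reverse hypercontractivity. Derivatives of entropic transport costs, which appear in Lemma~\ref{lem:one}, were studied by \citet{CT}.

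\section{Model and Assumptions}

The catalog $V$ consists of $n$ points of the unit sphere $\mathbb S^{d-1}$, and a user type $u$ is a point of the same sphere. Logarithms are natural, and limits are taken as $n\to\infty$.

\begin{assumption}\label{as:dim}
$d=(\kappa+o(1))\log n$ for a constant $\kappa\in(0,\infty)$.
\end{assumption}

\subsection{Oblivious Samplers}

An \emph{oblivious sampler} is a random finite list of buckets $(F_j,G_j)$, where $F_j,G_j\subset\mathbb S^{d-1}$, drawn without reference to $V$ or $u$. Item $v$ is stored in bucket $j$ when $v\in F_j$. Query $u$ reads all of bucket $j$ when $u\in G_j$. Thus $v$ is read
\[N(u,v)=\#\{j: v\in F_j,\ u\in G_j\}\]
times. The sets may have any shape and any joint distribution. The model includes hashing, multi-probing, asymmetric filters and random subsampling, and hence the hashing-based sampler of \citet{FLS}. Obliviousness suits changing catalogs, since inserting or deleting an item affects no other item.

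\begin{definition}
Let $a,q\ge0$. A sequence of oblivious samplers \emph{realizes $(\varphi,\chi)$ at cost $(a,q)$} if, uniformly in $u$ and $v$, with $\rho=\ip uv$,
\begin{align*}
\E\,\#\{j:v\in F_j\}&\le n^{a+o(1)}, & \PR(N(u,v)\ge1)&\ge n^{-\varphi(\rho)-o(1)},\\
\E\,\#\{j:u\in G_j\}&\le n^{q+o(1)}, & \E N(u,v)&\le n^{-\chi(\rho)+o(1)}.
\end{align*}
\end{definition}

So $\varphi$ specifies the target and $\chi$ limits oversampling. The choice $\chi=\varphi$ is \emph{output-sensitive} sampling. For $q\le1$, the weaker choice $\chi=\min\{\varphi,1-q\}$ asks only that a query make $n^{o(1)}(n^q+\sum_{v\in V}n^{-\varphi(\ip uv)})$ expected reads on every catalog of $n$ items, repetitions allowed.

\begin{assumption}\label{as:prof}
The functions $\varphi,\chi:[-1,1]\to\R$ are continuous, $\varphi\ge0$, and $-\min\{a,q\}\le\chi\le\varphi$.
\end{assumption}

The bounds on $\chi$ lose nothing, since $\E N$ is at least $\PR(N\ge1)$ and at most either expected number of buckets.

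\subsection{Examples}\label{sec:ex}

\paragraph{Logit Choice:} An item offered alone converts with probability $e^{\rho/\sigma}/(e^{\rho_1/\sigma}+e^{\rho/\sigma})$, where $\rho_1$ is the utility of the outside option. For $1/\sigma=b\log n$, this is within a factor two of $n^{-\varphi}$ with $\varphi=b(\rho_1-\rho)_+$.

\paragraph{Probit Choice:} Take Gaussian noise of variance $1/(4b\log n)$ and outside utility $1$. The conversion probability is then $n^{-\varphi-o(1)}$ with $\varphi=b(1-\rho)^2$.

\section{Overview}

The problem simplifies after a change of variables. For a profile $\varphi$, put
\begin{equation}\label{eq:w}
w_\varphi(\rho)=\sqrt{1-\rho^2}\,\exp\Big(-\frac{\varphi(\rho)+(a+q)/2}{\kappa}\Big).
\end{equation}
The square root accounts for the frequency, roughly $(1-\rho^2)^{d/2}$, of pairs with inner product $\rho$.

\begin{definition}
An \emph{arc} is a function $\omega(\rho)=\sqrt{(s-(\rho-\mu)^2/s)_+}$ with $s>0$ and $|\mu|+s\le1$.
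\end{definition}

Arcs are the profiles, normalized as in \eqref{eq:w}, of one simple kind of bucket. Such a bucket projects onto a random plane, stores the items that land near one point, and is opened by the queries that land near another.

Where it is positive, an arc solves the Ermakov--Pinney equation $\omega''=-\omega^{-3}$ \citep{Pin}. We will show that the normalized profile of every sampler satisfies $w''\ge-w^{-3}$. The next lemma then shows that every such profile is an upper envelope of arcs.

\begin{lemma}\label{lem:arc}
Let $w$ be continuous and positive on $(-1,1)$, with limit $0$ at $\pm1$. Suppose that $w''\ge-w^{-3}$ in the sense of distributions. Then for each $\rho_0\in(-1,1)$ there is an arc $\omega\le w$ with $\omega(\rho_0)=w(\rho_0)$.
\end{lemma}

\begin{proof}
The function $w$ is the sum of a convex function and a $C^2$ function. Let $w_0$ and $w_1$ be its value and right derivative at $\rho_0$, and put
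\[Q(\rho)=w_0^2+2w_0w_1(\rho-\rho_0)+(w_1^2-w_0^{-2})(\rho-\rho_0)^2 .\]
The discriminant of $Q$ is $4$. Hence $\omega=\sqrt Q$ solves $\omega''=-\omega^{-3}$ on the largest interval $I\subset(-1,1)$ around $\rho_0$ where $Q>0$. For $\rho\in I$,
\[w(\rho)-\omega(\rho)\ge\int_{\rho_0}^{\rho}(\rho-t)\big(\omega(t)^{-3}-w(t)^{-3}\big)\,dt .\]
On compact subintervals of $I$ we have $\omega^{-3}-w^{-3}\ge-C(\omega-w)_+$. Gronwall's inequality therefore gives $(\omega-w)_+=0$ on $I$.

Since $w\to0$ at $\pm1$, the polynomial $Q$ must have a root in $[-1,\rho_0)$ and a root in $(\rho_0,1]$. A quadratic with discriminant $4$ that is positive between its roots $\mu\pm s$ equals $s-(\rho-\mu)^2/s$.
\end{proof}

The usual route to a hashing lower bound is to draw $u$ and $v$ with independent correlated coordinates. When $d=\Theta(\log n)$, their inner product deviates by a constant with probability $n^{-O(1)}$, and these deviations can dominate the collisions. We must therefore count pairs at a fixed inner product.

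\section{The Argument in Detail}

\subsection{Building a Sampler from Arcs}

Consider the following condition:
\begin{equation}\label{eq:cover}
\text{for every $\rho_0\in(-1,1)$, some arc $\omega\le w_\chi$ has $\omega(\rho_0)\ge w_\varphi(\rho_0)$.}
\end{equation}

\begin{lemma}\label{lem:build}
Under Assumptions \ref{as:dim} and \ref{as:prof}, condition \eqref{eq:cover} implies that $(\varphi,\chi)$ can be realized at cost $(a,q)$. The sampler has expected space $n^{1+a+o(1)}$, expected insertion and deletion time $n^{a+o(1)}$, and expected query time
\[n^{o(1)}\Big(n^q+\sum_{v\in V}n^{-\chi(\ip uv)}\Big).\]
\end{lemma}

The proof is in Appendix~\ref{app:build}. We turn to the converse.

\subsection{An Inequality in One Dimension}

For a law $\pi$ of real random variables $(X,Y)$, define
\[\ell(\pi)=\tfrac12\big(h(X)+h(Y)\big)-I(X;Y)-\tfrac12\log(2\pi e),\]
where $h$ is differential entropy and $I$ is mutual information. For standard Gaussians with correlation $\rho$, we have $e^{\ell}=\sqrt{1-\rho^2}$.

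Given two marginals whose densities are compactly supported step functions, their \emph{transport function} is
\[\Lambda(t)=\max_\pi\ \{\ell(\pi)+t\,\E_\pi XY\},\qquad t\in\R,\]
where the maximum is over all couplings.

\begin{lemma}\label{lem:one}
Every finite convex combination $\Lambda$ of transport functions is $C^2$ and satisfies
\[\Lambda''(t)\ \ge\ \frac{1}{t^2+\exp\big(-4(\Lambda(t)-t\Lambda'(t))\big)} .\]
\end{lemma}

Appendix~\ref{app:one} derives this from an elementary inequality for $2\times2$ tables.

\subsection{Counting Pairs at a Fixed Inner Product}

We will test samplers on the directions of the points of the finite set
\[\X=\Big\{x\in(d^{-1}\mathbb Z)^d:\ \Big|\sum_{i\le j}x_i^2-j\Big|\le d^{2/3}\text{ for all }j\le d\Big\}.\]
Put $\varpi=(d\sqrt{2\pi e})^{-d}$. For fixed $\rho\in(-1,1)$ and small fixed $\delta>0$,
\begin{equation}\label{eq:count}
\varpi|\X|=e^{o(d)},\qquad
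\varpi^2\,\#\big\{(x,y)\in\X^2:|\ip xy/d-\rho|<\delta\big\}=(1-\rho^2)^{d/2}e^{O(\delta d)+o(d)}.
\end{equation}
To see this, round a pair of $\rho$-correlated standard Gaussian vectors to the lattice. The result lies in the displayed set of pairs with probability $1-o(1)$. On the lattice cells of that set, the Gaussian density is $(2\pi e\sqrt{1-\rho^2})^{-d}e^{O(\delta d)+o(d)}$. The estimate for $|\X|$ follows in the same way.

\begin{proposition}\label{prop:rect}
Fix $\rho_0,\lambda\in\R$ and $\delta,\Gamma,w_0>0$. Along a sequence $d\to\infty$, let $F,G\subset\X$, and let $E\subset F\times G$ be a non-empty set on which $\ip xy/d=\rho_0+o(1)$ uniformly. Suppose that
\begin{itemize}
\item[(a)] $\varpi|E|\ge w_0^d\,e^{-o(d)}\sqrt{|F||G|}$, and
\item[(b)] uniformly for $|t|\le\delta$, at most $|E|\,e^{-d(\lambda t+\Gamma t^2/2)+o(d)}$ pairs in $F\times G$ have $\ip xy/d=\rho_0+t$.
\end{itemize}
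Then $\Gamma\le\lambda^2+w_0^{-4}$.
\end{proposition}

The proof starts from a random pair in $E$. It re-couples the coordinates in a way that preserves the law of $x$ and the law of $y$, so that the pair stays in $F\times G$. The difficulty is that the inner product may jump out of the range covered by (b). We control such jumps by first modifying one short block at a time.

\begin{proof}
\emph{Step 1: Regularization.} Fix an integer $J>4/\delta$, and split the coordinates into consecutive blocks $B_1,\dots,B_J$ of nearly equal size. Let $C_j=d^{-1}\sum_{i\in B_j}x_iy_i$. On $\X^2$ we have $|C_j|\le1/J+o(1)$. For $0\le j\le J$, let $S_j$ consist of $x$ on the first $j$ blocks and $y$ on the others. Thus $S_0=y$ and $S_J=x$.

Consider the $2J+1$ maps $S_j$ and $(S_{j-1},S_j)$ on $E$. Each $C_j$ takes $O(d^3)$ values, and $\log|E|=O(d\log d)$. So there is $E'\subset E$ with $|E'|\ge|E|/d^{O(1)}$ on which
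\begin{itemize}
\item each $C_j$ equals a constant $c_j$, and
\item for each of the maps $P$, the fibers of $P$ in $E$ have sizes in a single range $[e^{k_P},e^{k_P+1})$.
\end{itemize}
This is a standard device; compare \citet{ANSTV}. Let $\pi$ be uniform on $E'$, and let $H$ denote Shannon entropy under $\pi$. The map $P$ takes at most $|E|e^{-k_P}$ values on $E'$, each with probability at most $e^{k_P+1}/|E'|$. Hence
\begin{equation}\label{eq:flat}
-\log\pi(P)=H(P)+O(\log d)\quad\text{with probability at least }1-1/d .
\end{equation}
Put $H_j=H(S_j\mid S_{j-1})$ and $\rho_d=\sum_jc_j=\rho_0+o(1)$. The chain rule gives
\begin{equation}\label{eq:chain}
H(y)+\sum_jH_j\ge\log|E'|=\log|E|-O(\log d).
\end{equation}

\emph{Step 2: Re-coupling.} Let $R_i=(x_{<i},y_{>i})$. For each $i$ and each value of $R_i$, choose any coupling $\pi_i'$ of the conditional laws of $x_i$ and $y_i$ given $R_i$. Consider the operation that starts from $(R_i,y_i)$, draws $x_i$ from $\pi'_i(\cdot\mid R_i,y_i)$, and forgets $y_i$. It carries the $\pi$-law of $(x_{<i},y_{\ge i})$ to the $\pi$-law of $(x_{\le i},y_{>i})$. Composing these operations over a block gives the kernel
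\[K_j'(S_j\mid S_{j-1})=\prod_{i\in B_j}\pi'_i(x_i\mid R_i,y_i).\]
Like the original kernel $K_j=\pi(S_j\mid S_{j-1})$, it carries the law of $S_{j-1}$ to the law of $S_j$.

For $A\subset\{1,\dots,J\}$, run the Markov chain $S_0,\dots,S_J$ from the $\pi$-law of $y$, using $K'_j$ for $j\in A$ and $K_j$ otherwise. Its paths correspond bijectively to pairs $(x,y)$. Call the resulting law $\pi^A$. It has the same two marginals as $\pi$, so it is supported on $F\times G$. Moreover,
\begin{equation}\label{eq:local}
\text{the law of $(S_{j-1},S_j)$ under $\pi^A$ depends only on whether $j\in A$.}
\end{equation}

\emph{Step 3: Controlling jumps.} Define two functions of $(S_{j-1},S_j)$:
\[\Delta_j=C_j-c_j,\qquad g_j=d^{-1}\big(-\log K'_j(S_j\mid S_{j-1})-H_j\big).\]
Write $\Delta_A$ and $g_A$ for their sums over $j\in A$. Under $\pi^A$ we have $\ip xy/d=\rho_d+\Delta_A$. By \eqref{eq:flat}--\eqref{eq:local}, with probability $1-O(1/d)$,
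\[-\log\pi^A(x,y)\ge\log|E|+d\,g_A-O(\log d).\]
On the other hand, $\ip xy$ takes $O(d^3)$ values. So, with probability $1-O(1/d)$, the quantity $1/\pi^A(x,y)$ is at most $d^4$ times the number of pairs in $F\times G$ with the same inner product. By (b), with $\pi^A$-probability $1-O(1/d)$,
\begin{equation}\label{eq:barrier}
|\Delta_A|\le\delta/2\quad\Longrightarrow\quad g_A+\lambda\Delta_A\le-\tfrac\Gamma2\Delta_A^2+o(1).
\end{equation}

For $A=\{j\}$ the premise always holds when $d$ is large, because $J>4/\delta$. Now let $\pi'$ be the law with every block modified, and let $g$ and $\Delta$ be the full sums. By \eqref{eq:local}, the $J$ single-block conclusions also hold under $\pi'$, with probability $1-O(1/d)$. Summing them and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:global}
g+\lambda\Delta\le-\tfrac{\Gamma}{2J}\Delta^2+o(1),
\end{equation}
with no restriction on $\Delta$.

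Let $|\theta|\le\theta_0:=\Gamma\delta/(4J)$. If $|\Delta|>\delta/2$, then \eqref{eq:global} gives $g+(\lambda+\theta)\Delta\le o(1)$. Otherwise \eqref{eq:barrier} bounds the same quantity by $\theta^2/(2\Gamma)+o(1)$. Each $S_j$ takes $e^{O(d\log d)}$ values, so $\E g^2=O(\log^2d)$ and the exceptional event contributes $o(1)$ to the mean. Therefore
\begin{equation}\label{eq:mean}
\E_{\pi'}[g+(\lambda+\theta)\Delta]\le\frac{\theta^2}{2\Gamma}+o(1),
\end{equation}
uniformly in $\theta$ and in the couplings $\pi_i'$.

\emph{Step 4: Reduction to one dimension.} Smooth each $\pi'_i$ by adding independent uniform noise on $[-\frac1{2d},\frac1{2d}]$ to both variables. Average over a uniform index $i$ and over $R_i$. The average of $\E XY$ is $\rho_d+\E_{\pi'}\Delta$. The average of $\ell$ is
\[\frac1{2d}\sum_i\big[H'(x_i\mid R_i,y_i)+H'(y_i\mid R_i,x_i)\big]+\frac{\log\varpi}{d},\]
where $H'$ is entropy under $\pi'$. In each bracket, the second entropy exceeds the first by $H(R_i,y_i)-H(R_i,x_i)$, and these differences sum to $H(y)-H(x)$. Also $\sum_iH'(x_i\mid R_i,y_i)=d\,\E_{\pi'}g+\sum_jH_j$. So the average of $\ell$ is $\ell_0+\E_{\pi'}g$, where
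\[\ell_0=\frac1d\Big(\sum_jH_j+\frac{H(y)-H(x)}2+\log\varpi\Big)\ \ge\ \log w_0-o(1).\]
The inequality uses \eqref{eq:chain}, hypothesis (a), $H(x)\le\log|F|$ and $H(y)\le\log|G|$.

Let $\Lambda$ be the average of the transport functions of the smoothed conditional marginals, and put
\[\Phi(\theta)=\Lambda(\lambda+\theta)-\ell_0-(\lambda+\theta)\rho_d .\]
If each $\pi_i'$ is the original conditional law, then $\E\Delta=0$, and $\E g\ge0$ because conditioning reduces entropy. Thus $\Phi\ge0$.

For an upper bound, take the maximizing couplings at $\lambda+\theta$ and round them to the lattice. Rounding does not increase mutual information. It changes $\E XY$ by $o(1)$, since coordinates in $\X$ are $O(d^{1/3})$. Hence \eqref{eq:mean} yields
\begin{equation}\label{eq:Phi}
0\le\Phi(\theta)\le\frac{\theta^2}{2\Gamma}+o(1)\qquad(|\theta|\le\theta_0).
\end{equation}

Fix $0<\theta_1\le\theta_0/2$. By convexity, $|\Phi'|\le2\theta_1/\Gamma+o(1)$ on $[-\theta_1,\theta_1]$. For $\theta$ in this interval and $t=\lambda+\theta$,
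\[\Lambda(t)-t\Lambda'(t)=\ell_0+\Phi(\theta)-t\Phi'(\theta)\ge\log w_0-O(\theta_1)-o(1).\]
Lemma~\ref{lem:one} now gives $\Phi''\ge(\lambda^2+w_0^{-4})^{-1}-O(\theta_1)-o(1)$ there. But \eqref{eq:Phi} gives
\[\Phi(\theta_1)+\Phi(-\theta_1)-2\Phi(0)\le\theta_1^2/\Gamma+o(1).\]
Divide by $\theta_1^2$, let $d\to\infty$, and then let $\theta_1\to0$.
\end{proof}

The bound is sharp. Equality holds for $F=G=\X$ in the limit $\delta\to0$, where $w_0^2=1-\rho_0^2$, $\lambda=\rho_0/(1-\rho_0^2)$ and $\Gamma\to(1+\rho_0^2)/(1-\rho_0^2)^2$.

\subsection{Combining the Pieces}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:dim} and \ref{as:prof}, the pair $(\varphi,\chi)$ can be realized at cost $(a,q)$ if and only if \eqref{eq:cover} holds. In that case it can be realized within the time and space bounds of Lemma~\ref{lem:build}.
\end{theorem}

\begin{proof}
Only necessity remains. Apply the samplers to the directions $x/|x|$ for $x\in\X$, and regard $F_j$ and $G_j$ as subsets of $\X$. For $|\rho|<1$, define
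\[W(\rho)=\inf_{\delta>0}\ \limsup_{n\to\infty}\Bigg(\varpi^2n^{-(a+q)/2}\sum_{\substack{x,y\in\X\\|\ip xy/d-\rho|<\delta}}\E N\Big(\frac y{|y|},\frac x{|x|}\Big)\Bigg)^{1/d}.\]
This function is upper semicontinuous. By \eqref{eq:count}, $w_\varphi\le W\le w_\chi$.

Suppose that a $C^2$ function $e^{-\psi}$ lies above $W$ near $\rho_0$ and equals $w_0:=W(\rho_0)$ at $\rho_0$. We claim that
\begin{equation}\label{eq:visc}
\psi''(\rho_0)\le\psi'(\rho_0)^2+w_0^{-4},\qquad\text{that is,}\qquad (e^{-\psi})''(\rho_0)\ge-w_0^{-3}.
\end{equation}
We may assume $\psi''(\rho_0)>0$. Let $\lambda=\psi'(\rho_0)$ and $0<\Gamma<\psi''(\rho_0)$. Choose $\delta$ so that $W(\rho_0+t)\le w_0e^{-\lambda t-\Gamma t^2/2}$ for $|t|\le\delta$. Write $t=\ip xy/d-\rho_0$ for a pair $(x,y)$, and put $Z=\varpi^{-2}n^{(a+q)/2}w_0^d$. We have three estimates.
\begin{itemize}
\item Along a subsequence there are $\delta_n\to0$ such that the sets $E_j=\{(x,y)\in F_j\times G_j:|t|<\delta_n\}$ satisfy $\E\sum_j|E_j|\ge Ze^{-o(d)}$. This follows from the definition of $W(\rho_0)$.
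\item Let $T_j$ be the sum of $e^{d(\lambda t+\Gamma t^2/2)}$ over the pairs in $F_j\times G_j$ with $|t|\le\delta$. Covering $[-\delta,\delta]$ by finitely many short intervals gives $\E\sum_jT_j\le Ze^{o(d)}$.
\item By Cauchy--Schwarz and the two bounds on the number of buckets, $\E\sum_j\varpi^{-1}w_0^d\sqrt{|F_j||G_j|}\le Ze^{o(d)}$.
\end{itemize}
So some realization contains a bucket with $E_j\neq\emptyset$ and
\[|E_j|\ge e^{-o(d)}\Big(T_j+\varpi^{-1}w_0^d\sqrt{|F_j||G_j|}\Big).\]
This bucket satisfies both hypotheses of Proposition~\ref{prop:rect}. Letting $\Gamma\uparrow\psi''(\rho_0)$ proves \eqref{eq:visc}.

An upper semicontinuous function is convex if every $C^2$ function touching it from above has non-negative second derivative at the contact point. Indeed, if it exceeded a chord, a slightly concave parabola could be lowered onto it. Since $W\ge w_\varphi$ is locally bounded away from zero, \eqref{eq:visc} shows that locally $W+C\rho^2$ is convex for some $C$. In particular $W$ is continuous.

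Now apply the same criterion to $W$ plus a second antiderivative of $W^{-3}$. This gives $W''\ge-W^{-3}$ in distributions. Also $W\le w_\chi$ tends to $0$ at $\pm1$. Lemma~\ref{lem:arc} supplies the arcs required by \eqref{eq:cover}.
\end{proof}

\begin{theorem}\label{thm:price}
Let $\varphi\ge0$ be continuous on $[-1,1]$ and $C^2$ on $(-1,1)$. Under Assumption~\ref{as:dim}, output-sensitive sampling is possible at cost $(a,q)$ if and only if $a+q\ge\Pi_\kappa(\varphi)$.
\end{theorem}

\begin{proof}
For $\chi=\varphi$, condition \eqref{eq:cover} says that an arc touches $w=w_\varphi$ from below at every point. This implies $w''\ge-w^{-3}$, and the converse is Lemma~\ref{lem:arc}. Differentiating \eqref{eq:w} gives
\[-w^3w''=\Big(1+\frac{D^2\varphi}\kappa-\frac{(D\varphi)^2}{\kappa^2}\Big)\exp\Big(-\frac{4\varphi+2(a+q)}{\kappa}\Big).\]
This is at most $1$ everywhere exactly when \eqref{eq:price} holds.
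\end{proof}

\section{Consequences for Choice Models}

\subsection{Offer Sets}

Let $f(\cdot,u)$ be a monotone submodular reward with values in $[0,1]$, evaluated at unit cost. Let $U$ be uniform on $m$ user types, and let $\mathrm{OPT}=\max_{|S|\le k}\E f(S,U)$.

\begin{corollary}
Let $\varphi$ be as in Theorem~\ref{thm:price}, and let $a+q\ge\Pi_\kappa(\varphi)$. Suppose that $f(\{v\},u)\le n^{-\varphi(\ip uv)}$ and $\sum_{v\in V}n^{-\varphi(\ip uv)}\le n^\beta$ for all $u$. For $\epsilon_1,\epsilon_2\in(0,1)$, put $L=\lceil\frac k{\epsilon_2}\log\frac k{\epsilon_1}\rceil$. Then an offer set with expected reward at least
\[(1-e^{-1})\big[(1-\epsilon_1)\mathrm{OPT}-\epsilon_2\big]\]
can be found in expected time $L(n^q+kmn^\beta)n^{o(1)}$, using expected space $Ln^{1+a+o(1)}$.
\end{corollary}

\begin{proof}
Lemma~1 of \citet{FLS} states the following. If a random set contains each $v$ with probability at least $c_0\,\E f(\{v\},U)$, then the union of $\lceil L/c_0\rceil$ independent copies contains an offer set of expected reward at least $(1-\epsilon_1)\mathrm{OPT}-\epsilon_2$. Query independent samplers at independent draws of $U$. This gives $c_0=n^{-o(1)}$ and an expected $Ln^{\beta+o(1)}$ candidates. The greedy algorithm on the candidates loses a further factor $1-e^{-1}$.
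\end{proof}

\subsection{Evaluating the Price}

\paragraph{The Role of Dimension:} At each $\rho$, the logarithm in \eqref{eq:price} is concave in $1/\kappa$ and vanishes at $1/\kappa=0$. Hence $\Pi_\kappa$ is non-decreasing in $\kappa$, with limit $\sup_\rho[\frac12D^2\varphi-2\varphi]_+$. If $\varphi\in C^2[-1,1]$ is strictly positive, then $\Pi_\kappa=0$ for small $\kappa$. Such a profile therefore has a critical value $\kappa^*\in(0,\infty]$: sampling at cost $(0,0)$ is possible exactly when $\kappa\le\kappa^*$.

\paragraph{Logit Choice:} If $\rho_1\ge1$, then
\[\tfrac12D^2\varphi-2\varphi\le b(1-\rho)(\rho^2+\rho-2)\le0 .\]
The price is zero in every dimension, as the roughly Gaussian decay of standard hash families suggests. If instead $|\rho_1|<1$, conversion saturates for the closest items and $w_\varphi$ has a concave corner at $\rho_1$. No arc touches such a corner from below. So no finite cost gives $\chi=\varphi$, and Theorem~\ref{thm:main} determines how much oversampling is needed.

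\paragraph{Probit Choice:} Put $\alpha=(1+\rho)/2$. Then $D\varphi=-4\alpha\varphi$ and $D^2\varphi=8\alpha(3\alpha-1)\varphi$. Near $\rho=1$, the bracket in \eqref{eq:price} is $(6+o(1))\varphi$, so the price is positive for every $\kappa$. We also have
\[\Pi_\kappa\le\min\Big\{\frac{7b}{16},\ c_*\kappa\Big\},\qquad c_*=\frac{\log(2\sqrt6-2)-3+\sqrt6}{2}\approx0.257 .\]
The first bound is the limit as $\kappa\to\infty$, whose supremum is attained at $\rho=1/2$. For the second, put $t=\alpha\varphi/\kappa$. The bracket is at most $\frac\kappa2(\log(1+16t-16t^2)-4t)$, which is largest at $t=(3-\sqrt6)/4$. This bound is approached as $b\to\infty$, by letting $\rho\to1$ with $t$ fixed. Thus, as the noise vanishes, the optimal product $n^{a+q}$ approaches $e^{c_*d}\approx1.293^d$ on the exponential scale.

\section{Conclusion}

In logarithmic dimension, the inequality $w''\ge-w^{-3}$ determines what oblivious locality-sensitive sampling can do, and buckets defined by planar projections attain all of it. Two questions remain open. One is the price when buckets may depend on the catalog. The other is the price of sampling the items independently, which offer set optimization does not require.

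\appendix

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

Let $\gamma_\tau$ be the law of two uniform vectors in $\{\pm1\}^M$ whose coordinates agree independently with probability $\alpha=e^\tau/(1+e^\tau)$. Put $\bar\alpha=1-\alpha$. The correlation of a coordinate pair is $r=\tanh(\tau/2)$. For a law $\pi$ of $(X,Y)$, define
\[\J(\pi)=\KL(\pi\|\gamma_\tau)-\tfrac12\KL(\pi_X\|\mathrm{unif})-\tfrac12\KL(\pi_Y\|\mathrm{unif}).\]
This is the average of two conditional divergences from $\gamma_\tau$: that of $Y$ given $X$, and that of $X$ given $Y$. Call $\pi$ \emph{rectangular} if $\pi(x,y)=f_1(x)f_2(y)\gamma_\tau(x,y)$ with $f_1,f_2\ge0$.

\subsection{One Pair of Bits}

\begin{lemma}\label{lem:two}
If $M=1$ and $\pi$ is rectangular and positive, then
\[v(\pi):=\frac{4}{\sum_{x,y}1/\pi(x,y)}\ \ge\ \alpha\bar\alpha-\J(\pi).\]
\end{lemma}

\begin{proof}
Write the diagonal entries of $\pi$ as $\alpha P_\pm/2$ and the other two as $\bar\alpha Q_\pm/2$. Rectangularity gives $P_+P_-=Q_+Q_-=:z$. Let $P$ and $Q$ be independent and uniform on these pairs of values, with means $\bar P$ and $\bar Q$. Put $T=\alpha P+\bar\alpha Q$ and $L=\bar\alpha\bar P+\alpha\bar Q$. Then $v(\pi)=\alpha\bar\alpha z/L$ and $\E T=1$. The claim becomes
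\[\mathcal E:=\E\big[\alpha P\log P+\bar\alpha Q\log Q-T\log T\big]-\alpha\bar\alpha\big(\alpha\bar P+\bar\alpha\bar Q-z/L\big)\ge0 .\]
This expression is homogeneous in $(P,Q)$, so we may drop the constraint $\E T=1$.

Fix $\bar P$ and $\bar Q$ and vary $z$. Then $P_\pm=\bar P\pm\sigma$, where $\sigma=\sqrt{\bar P^2-z}$. The variation of $P$ contributes to $-\partial_z\mathcal E$ the amount
\[\frac{\alpha}{2\sigma}\,\E\artanh\frac{\bar\alpha Q\sigma}{\alpha z+\bar\alpha Q\bar P}\ \ge\ \frac{\alpha\bar\alpha}2\,\E\frac1{\alpha z/Q+\bar\alpha\bar P}\ \ge\ \frac{\alpha\bar\alpha}{2L}.\]
The last step is Jensen's inequality, with $\E[z/Q]=\bar Q$. By symmetry, the variation of $Q$ also contributes at least $\alpha\bar\alpha/(2L)$. The remaining term contributes $-\alpha\bar\alpha/L$. So $\mathcal E$ is non-increasing in $z$, and it suffices to treat $z=\min\{\bar P,\bar Q\}^2$.

By symmetry and scaling, take $Q\equiv1$, $z=1$ and $P_\pm=e^{\pm\theta}$, so that $\bar P=\cosh\theta$. Let $\Psi(\bar P)$ be the expectation in $\mathcal E$, and let $y=\bar\alpha\sinh\theta/L\in[0,1)$. Using $L^2(1-y^2)=1+2\alpha\bar\alpha(\bar P-1)$, we find
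\begin{align*}
\Psi'&=\alpha\Big(\coth\theta\,\artanh y-\tfrac12\log\big(1+2\alpha\bar\alpha(\bar P-1)\big)\Big),\\
\Psi''&=\frac{\alpha}{\sinh^3\theta}\Big(\frac{y}{1-y^2}-\artanh y\Big)\ge0 .
\end{align*}
Thus $\Psi$ is convex, with $\Psi(1)=0$ and $\Psi'(1)=\alpha\bar\alpha$. The subtracted term is $\alpha\bar\alpha\big(\alpha\bar P+\bar\alpha-1/(\bar\alpha\bar P+\alpha)\big)$. It is concave, and has the same value and slope at $\bar P=1$. Hence $\mathcal E\ge0$.
\end{proof}

\subsection{Many Pairs of Bits}

\begin{lemma}\label{lem:cube}
Let $\pi$ be rectangular, and let $A=\sum_iA_i$ with $A_i=\mathbf 1\{X_i=Y_i\}$. For all functions $\xi$ and $\zeta$,
\[\Var_\pi\big(A+\xi(X)+\zeta(Y)\big)\ge M\alpha\bar\alpha-\J(\pi).\]
\end{lemma}

\begin{proof}
By continuity, assume $\pi>0$. Let $R_i=(X_{<i},Y_{>i})$, and let $\pi_i$ be the law of $(X_i,Y_i)$ given $R_i$. Given $R_i$, the weight of $\pi$ is the product of a function of $X_{\ge i}$, a function of $Y_{\le i}$, and $e^{\tau A_i}$. So $\pi_i$ is rectangular, and
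\[\pi(Y_i\mid X,Y_{>i})=\pi_i(Y_i\mid X_i),\qquad\pi(X_i\mid Y,X_{<i})=\pi_i(X_i\mid Y_i).\]
Apply the chain rule backwards to $Y$ given $X$, and forwards to $X$ given $Y$. This gives $\J(\pi)=\sum_i\E\J(\pi_i)$.

Define $W_i=v(\pi_i)X_iY_i/(2\pi_i(X_i,Y_i))$. The two displayed identities give
\[\E[W_i\mid X,Y_{>i}]=\E[W_i\mid Y,X_{<i}]=0 .\]
Hence $W_i$ is orthogonal to $\xi(X)$, to $\zeta(Y)$, and to $A_j$ and $W_j$ for $j\ne i$. Direct computation gives $\E A_iW_i=\E W_i^2=\E v(\pi_i)$. By Bessel's inequality, the variance is at least $\sum_i\E v(\pi_i)$. Now apply Lemma~\ref{lem:two}.
\end{proof}

\subsection{Passing to the Real Line}

Consider first a single transport function. We use the following standard facts about entropic transport with compactly supported marginals; see \citet{CL}. The maximizer $\pi$ has density $e^{txy+\xi_t(x)+\zeta_t(y)}$ with respect to the product of the marginals. The potentials $\xi_t$ and $\zeta_t$ are continuous. The linearized marginal equations are invertible modulo constants, so by the implicit function theorem the potentials can be chosen $C^1$ in $t$.

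Since the marginals do not vary with $t$, the score $XY+\dot\xi_t(X)+\dot\zeta_t(Y)$ has mean zero given $X$ and given $Y$. Therefore
\begin{equation}\label{eq:deriv}
\Lambda'=\E_\pi XY,\qquad\Lambda-t\Lambda'=\ell(\pi),\qquad\Lambda''=\Var_\pi\big(XY+\dot\xi_t(X)+\dot\zeta_t(Y)\big).
\end{equation}

Choose $\tau_0$ with $t=\frac12\sinh\tau_0=r/(1-r^2)$, where $r=\tanh(\tau_0/2)$. The standard bivariate Gaussian density $\phi_\tau$ with correlation $\tanh(\tau/2)$ satisfies
\[\log\phi_\tau=\Theta_\tau-\frac{x^2+y^2}{4}+\log\frac{\cosh(\tau/2)}{2\pi},\qquad\Theta_\tau=\frac{\sinh\tau}2\,xy-\frac{\cosh\tau}4(x^2+y^2).\]
So $\pi$ has density $f_1(x)f_2(y)\phi_{\tau_0}(x,y)$, where $f_1$ and $f_2$ are bounded, compactly supported, and continuous outside a finite set. For bounded continuous $\xi$ and $\zeta$, put
\[K(\tau)=\iint f_1(x)f_2(y)\,e^{(\tau-\tau_0)(\xi(x)+\zeta(y))}\,\phi_\tau(x,y)\,dx\,dy .\]
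Let $K_M(\tau)$ be the corresponding expectation under $\gamma_\tau$, with $x=\sum_iX_i/\sqrt M$ and $y=\sum_iY_i/\sqrt M$.

By the central limit theorem, $K_M\to K$ for real $\tau$. By the Fourier--Walsh expansion and Cauchy--Schwarz, the $K_M$ are analytic and uniformly bounded on a complex disc around $\tau_0$ where $|\tanh(\tau/2)|<1$. Vitali's theorem then gives convergence of their derivatives.

Let $\pi_M$ be the law on the cube proportional to $f_1f_2\gamma_{\tau_0}$. By Lemma~\ref{lem:cube},
\[(\log K_M)''(\tau_0)=\Var_{\pi_M}(A+\xi+\zeta)-M\alpha\bar\alpha\ge-\J(\pi_M).\]
The joint divergence in $\J(\pi_M)$ converges to its Gaussian counterpart, because $f_i\log f_i$ is bounded. For each marginal divergence, the lower limit is at least its Gaussian counterpart, by data processing and lower semicontinuity. Hence
\[\limsup_M\J(\pi_M)\le-\ell(\pi)-\tfrac12-\E_\pi\Theta_{\tau_0}+\tfrac12\log(1-r^2).\]
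Direct differentiation gives
\[(\log K)''(\tau_0)=\E_\pi\Theta_{\tau_0}+\frac{1-r^2}4+\Var_\pi\big(\partial_\tau\Theta_{\tau_0}+\xi+\zeta\big).\]
Choose $\xi$ and $\zeta$ so that, on the support of $\pi$, the variable in this variance is $\frac12\cosh\tau_0$ times the score in \eqref{eq:deriv}. Since $\cosh\tau_0=(1+r^2)/(1-r^2)$, we obtain
\[\Big(\frac{1+r^2}{1-r^2}\Big)^2\Lambda''\ge1+r^2+4\ell(\pi)-2\log(1-r^2).\]

Now take any $b>0$ with $|t|b<1$, and set $r=tb$ and $s=b/(1-r^2)$. Apply the last inequality to $(X,Y)/\sqrt s$. The coefficient of $xy$ becomes $ts=r/(1-r^2)$, the variance becomes $\Lambda''/s^2$, and $\ell$ becomes $\ell-\frac12\log s$. The result is
\[\Lambda''\ge\frac{b^2}{1+t^2b^2}+\frac{4b^2}{(1+t^2b^2)^2}\Big(\Lambda-t\Lambda'-\frac12\log b\Big).\]
This inequality is affine in $\Lambda$, so it also holds for convex combinations.

For such a combination, write $\ell=\Lambda-t\Lambda'$ and $z=|t|e^{2\ell}$. If $z<1$, the choice $b=e^{2\ell}$ proves the lemma. If $z\ge1$, let $b\uparrow1/|t|$ to get
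\[t^2\Lambda''\ge\frac{1+\log z}2\ge\frac{1+\tanh\log z}2=\frac{z^2}{1+z^2},\]
which is again the claim. \qed

\section{Proof of Lemma \ref{lem:build}}\label{app:build}

\paragraph{The Basic Sampler:} Fix points $P,Q$ in the open unit disc of $\R^2$, a base $B\ge1$ and a tolerance $\delta>0$. Put $r_1^2=1-|P|^2$, $r_2^2=1-|Q|^2$ and $\mu=\ip PQ$.

Following \citet{BDGL}, apply a uniformly random rotation and split the coordinates into $T=\lfloor\sqrt d\rfloor$ nearly equal blocks. Write $v_j$ for block $j$ of the rotated vector $v$. For each block, draw $\lceil B^{d/T}\rceil$ independent uniform matrices with two orthonormal rows. A bucket is a choice $(Z_1,\dots,Z_T)$ of one matrix per block. It stores $v$ if $|\sqrt TZ_jv_j-P|\le\delta$ for all $j$. It is opened by $u$ if $|\sqrt TZ_ju_j-Q|\le\delta$ for all $j$.

There are only $n^{o(1)}$ matrices. The buckets of a point form a Cartesian product, so they can be listed in time $n^{o(1)}$ each after $n^{o(1)}$ preparation. We keep the non-empty buckets in a dictionary. The time and space bounds will therefore follow once the sampler realizes $(\varphi,\chi)$ at cost $(a,q)$.

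\paragraph{Its Profile:} Let $Z$ be a uniform $2\times d$ matrix with orthonormal rows. The density of $Zv$ at $p$ is proportional to $(1-|p|^2)^{(d-4)/2}$. For $|\rho|<1$, the density of $(Zv,Zu)$ at points $p,p'$ of the unit disc is proportional to
\[\frac1{1-\rho^2}\left(\frac{(1-|p|^2)(1-|p'|^2)-(\rho-\ip p{p'})^2}{1-\rho^2}\right)_+^{(d-5)/2}.\]
The normalizing constants are polynomial in $d$. Both formulas follow from the law of a corner of a Haar orthogonal matrix \citep[Chapter~7]{Eat}. Define
\[\Omega(\rho)=B\left(\frac{r_1^2r_2^2-(\rho-\mu)^2}{1-\rho^2}\right)_+^{1/2},\]
and write $o_\delta$ for a quantity that tends to zero with $\delta$.

For a fixed bucket, the matrix $T^{-1/2}(Z_1|\cdots|Z_T)$, composed with the rotation, is a uniform $Z$. Averaging the block conditions gives $|Zv-P|\le\delta$ for stored items and $|Zu-Q|\le\delta$ for queries. So the expected numbers of buckets are at most $(Br_1+o_\delta)^de^{o(d)}$ per item and $(Br_2+o_\delta)^de^{o(d)}$ per query.

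Suppose that $|\mu|+r_1r_2<1$. For small $\delta$, collisions occur only when $\rho$ lies in a compact subinterval of $(-1,1)$. Uniformly in $u$ and $v$, we then have
\[\E N(u,v)\le(\Omega(\rho)+o_\delta)^de^{o(d)}.\]

For a lower bound, note that with probability $1-o(1)$ every pair $(\sqrt Tu_j,\sqrt Tv_j)$ has Gram matrix within $o(1)$ of that of $(u,v)$. This follows from concentration on the sphere and a union bound. Condition on such a rotation, and apply the density formula within block $j$. Where $\Omega$ is bounded away from zero, the expected number of matrices accepting both points is $\nu_j\ge c_\delta(\Omega(\rho)-o_\delta)^{d/T}$, with $c_\delta>0$. At least one matrix accepts both with probability at least $\frac12\min\{1,\nu_j\}$. The blocks are conditionally independent, so
\[\PR(N(u,v)\ge1)\ge\min\{1,\Omega(\rho)-o_\delta\}^de^{-o(d)}.\]

\paragraph{Realizing an Arc:} Let $\omega\le w_\chi$ be an arc with parameters $(s,\mu)$. Choose
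\[r_1=\sqrt s\,e^{(a-q)/(2\kappa)},\qquad r_2=\sqrt s\,e^{(q-a)/(2\kappa)},\qquad B=e^{(a+q)/(2\kappa)}/\sqrt s .\]
Then $Br_1=e^{a/\kappa}$, $Br_2=e^{q/\kappa}$, and $\Omega=e^{(a+q)/(2\kappa)}\omega/\sqrt{1-\rho^2}\le e^{-\chi/\kappa}$. Also $\Omega\ge e^{-\varphi/\kappa}$ wherever $\omega\ge w_\varphi$.

We must check that suitable $P$ and $Q$ exist. Let $t=e^{-|a-q|/\kappa}$, so that $\{r_1^2,r_2^2\}=\{st,s/t\}$. Since $\chi\ge-\min\{a,q\}$,
\[s-(\rho-\mu)^2/s\le t(1-\rho^2)\qquad\text{on }[-1,1].\]
If $st=1$, take $P=Q=0$. Otherwise substitute $\rho=\mu/(1-st)$, which lies in $[-1,1]$ because $|\mu|\le1-s$. This gives $\mu^2\le(1-st)(1-s/t)$. Hence $r_1,r_2\le1$, and there are planar vectors with the required norms and inner product.

Finally, shrink $r_1$ and $r_2$ slightly, keeping $B$ and $\mu$ fixed, so that $|\mu|+r_1r_2<1$. This preserves the upper bounds and changes $\Omega$ arbitrarily little at any given point. So, given $\epsilon>0$, condition \eqref{eq:cover} yields a sampler for each $\rho_0\in(-1,1)$. It meets the three upper bounds everywhere and the inclusion bound near $\rho_0$, all up to factors $n^{\epsilon}$.

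\paragraph{The Endpoints:} For $\rho_0=1$, take $P=Q$ with $r_1=r_2=r$ small, $B=e^{-\varphi(1)/\kappa}/r$, and $\delta\ll r^2$. Both expected bucket counts, and hence $\E N$, are at most $n^{-\varphi(1)+\epsilon}$. A collision forces $|u-v|\le4r$. So, for small $r$, the bound on $\E N$ holds up to $n^{2\epsilon}$, by continuity and $\chi\le\varphi$.

If $|u-v|\le\delta/4$, then with probability $1-o(1)$ every block has $\sqrt T|u_j-v_j|\le\delta/2$. A matrix that accepts $v$ with tolerance $\delta/2$ then accepts both points. The block argument above, applied with the density of $Zv$, gives $\PR(N\ge1)\ge n^{-\varphi(1)-\epsilon}$. For $\rho_0=-1$, use $Q=-P$ and $\varphi(-1)$.

\paragraph{Taking the Union:} Finitely many of these neighborhoods cover $[-1,1]$. For large $n$, the union of the corresponding samplers meets all four requirements up to factors $n^{O(\epsilon)}$. Letting $\epsilon$ tend to zero slowly enough with $n$ completes the proof. \qed

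\end{document}
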